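# Learning Each Recurring Concept Once: Near-Minimax Data Reuse for Nonstationary Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an abruptly changing Multi-armed Bandit (MAB) with $K$ arms, $P$ phases and $N$ rounds, the best general regret guarantees are of order $\sqrt{KPN}$, up to logarithms. Re et al. proposed reusing the rewards of an arm when its expected reward recurs, but proved only that a limited form of reuse does no harm. We show how much reuse can gain. Given a resolution $\varepsilon$, our algorithm has regret $O(\sqrt{KPN\log N})$ in every environment, and at the same time
$$\tilde O\Big(\sqrt{(C+K(S+1))N}+P\,(K/\varepsilon+1/\varepsilon^2)\Big).$$
Here $S$ counts the phases that fail an explicit regularity condition, and $C$ counts the distinct near-optimal (arm, expected reward) pairs in the other phases. The algorithm knows none of $P$, $S$, $C$. A lower bound matches the smaller of the two guarantees, up to logarithms, jointly in all parameters. Even with $S=0$ and $C\le 2K$, a policy that forgets past phases suffers $\Omega(\sqrt{KPN})$, although it is told the break-points.

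**Keywords:** Multi-Armed Bandit · Non-stationary MAB · Recurring Concepts · Minimax Regret

## 1 Introduction

In a stochastic MAB, a learner repeatedly chooses one of $K$ arms and sees only the reward of that arm. In applications such as pricing and advertising, expected rewards change from time to time, and they often return to earlier values. The usual *active* algorithms detect a change and restart. They therefore solve a new bandit problem in each of the $P$ phases, at a total cost of order $\sqrt{KPN}$ over $N$ rounds.

Re et al. [1] introduced BR-MAB to avoid this waste. It recovers the samples taken between a change and its detection, and it merges data from phases in which an arm appears to have the same expected reward. Their main result [1, Theorem 4] is a regret bound of $O(\sqrt{NB_N\log(N/B_N)})$ for $B_N=P-1$ break-points. It assumes that all changes are large and well spaced, and it allows only logarithmically many recovered samples per detection. It gives no gain from recurrence, although their experiments show one.

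Proving such a gain raises two difficulties. Stored data are contaminated by changes that were noticed late or never. Moreover, under bandit feedback an arm that the stored data underrate is no longer played, so the error need not correct itself.

We address both with the Audited Pooling MAB (AP-MAB) algorithm. Our contributions are the following:

- AP-MAB reuses an unlimited number of samples and has regret $O(\sqrt{KPN\log N})$, with no assumption on the changes and no knowledge of their number (Theorem 1);
- it pays for separating near-optimal arms once per recurring concept instead of once per phase, in both gap-free and gap-dependent form (Theorem 2, our main result);
- the combined guarantee is minimax optimal up to logarithmic factors (Theorem 3);
- reuse is necessary for this guarantee, since perfect change detection followed by a restart cannot achieve it (Theorem 4).

## 2 Related Works

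Passive methods discount old rewards or use a sliding window [2]. Active methods, such as CUSUM-UCB [3], restart after a detection. AdSwitch [4] attains $O(\sqrt{KPN\log N})$ without knowing $P$, and MASTER [5] gives a black-box counterpart. Later work replaces $P$ by the number of switches of the best arm [6] or of significant shifts [7], treats oblivious adversaries [8], and gives separate change budgets to known classes of arms [9]. When the best arm changes significantly at every break-point, all these bounds grow at least as $\sqrt{PN}$. The same is true of bounds that exploit a small set of optimal arms [10].

If every change affects all arms, forced exploration can be avoided [11, 12]. These methods still learn each phase anew, so their gap-free regret remains of order $\sqrt{PN}$. Sharper guarantees for data reuse under such changes are left for future work in [1]. Theorem 2 covers this case.

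Three works on recurrence are closest to ours. Saber et al. [13] pool data over recurring bandit instances when the break-points are known. Li et al. [14] bound the regret of contextual bandits in terms of finitely many recurring parameters. They rely on detectability assumptions and, as observed in [15], do not account for contamination of the stored data. Gafni et al. [15] control this contamination when tracking a single, fully observed mean, and obtain near-minimax rates governed by the number of distinct values. They need no resolution parameter, but their problem involves no exploration. We treat bandit feedback with unknown and possibly undetectable break-points. As in [1], recurrence is per arm, so the vector of expected rewards need never repeat.

We borrow several ideas. The minimum of confidence bounds over windows comes from [16]. Random checks at a rate that grows with the number of detections come from [4], and testing rewards against an optimistic forecast from [5]. Keeping a well-sampled arm under observation is in the spirit of [12]. Widening a confidence interval to absorb corrupted samples follows [17]. An odd/even split of the rounds is used for a different purpose in [15].

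## 3 Problem Formulation

There are $K$ arms $a_1,\dots,a_K$ and a known horizon $N\ge K\ge2$. The rewards $X_{i,n}\in[0,1]$ are independent, with means $\mu_{i,n}$ fixed in advance. At round $n$ the learner pulls $a_{i(n)}$ and observes its reward. A *break-point* is a round $b$ with $\mu_{i,b}\ne\mu_{i,b-1}$ for some $i$. The $B_N$ break-points divide the horizon into $P=B_N+1$ phases $\mathcal F_1,\dots,\mathcal F_P$. We write $\mu_{i,\phi}$ for the mean of $a_i$ in $\mathcal F_\phi$, and $\mu^*_\phi$ or $\mu^*_n$ for the largest mean. The dynamic pseudo-regret is
$$\overline R_N=\mathbb E\sum_{n=1}^N\big(\mu_n^*-\mu_{i(n),n}\big).$$

The learner chooses a resolution $\varepsilon\in(0,1]$. Set
$$L=4\log N,\qquad \rho=\frac{\varepsilon}{12},\qquad M=\Big\lceil \frac{L}{\rho^2}\Big\rceil,\qquad H=\frac{KL^2}{\varepsilon}+\frac{L}{\varepsilon^2}.$$
Note that $L\le M\rho^2\le2L$ and $M=O(H)$. In our results, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

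**Definition 1.** Arm $a_i$ is a *contender* in $\mathcal F_\phi$ if $\mu_\phi^*-\mu_{i,\phi}\le\varepsilon$. The phase is *regular* if:

- (R1) it lasts at least $80KM$ rounds;
- (R2) each of its contenders has a different mean in the next phase, if there is one;
- (R3) for each of its contenders $a_i$ and each $\phi'$, either $\mu_{i,\phi'}=\mu_{i,\phi}$ or $|\mu_{i,\phi'}-\mu_{i,\phi}|\ge\varepsilon$.

We denote by $S$ the number of phases that are not regular.

**Definition 2.** A *concept* is a pair $\kappa=(i,\mu_{i,\phi})$ in which $a_i$ is a contender in a regular phase $\mathcal F_\phi$. We denote by $C$ the number of distinct concepts. The gap $\Delta_\kappa$ is the smallest positive value of $\mu_\phi^*-\mu_{i,\phi}$ over the phases that give rise to $\kappa$, or $\infty$ if there is none.

Always $C\le K\min\{P,1+1/\varepsilon\}$. Condition (R3) separates the values taken by one arm, so the gaps between different arms may be arbitrarily small. Regularity is not an assumption: irregular phases are allowed, and our bounds charge for their number.

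## 4 The AP-MAB Algorithm

AP-MAB runs in *epochs*, each made of one or more *stages*. Odd rounds belong to a *main policy*, which uses only odd-round rewards. Before an odd round $n$, it chooses an arm and a *forecast* $U_n\in[0,1]$ of the best mean. We set $U_{n+1}=U_n$. Even rounds belong to an *auditor*, which looks for arms that beat the forecast.

An epoch ends at the horizon, at an *alarm* raised by the main policy, or at a *surprise* caused by the auditor. An epoch that follows a surprise is called *fresh*.

### 4.1 Concept Pooling Procedure

The main policy uses four ingredients.

- **Window rule.** Let $u_i$ be the minimum of $\bar x+2\sqrt{L/k}$ over all $k\ge1$ and all windows of $k$ consecutive main pulls of $a_i$ in the current stage, where $\bar x$ is the average reward of the window. If there is no window, $u_i=\infty$. Pull an arm with the largest $u_i$, and forecast $\min\{1,\max_i u_i\}$.
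- **Labels.** The label of an arm with at least $M$ main pulls in a stage is the average of the first $M$ rewards, rounded down to a multiple of $\rho$.
- **Blocks.** A block consists of $M$ consecutive main pulls of one labelled arm, and occupies $2M$ rounds. It *passes* if its average reward is within $3\rho$ of the label. Otherwise an alarm is raised at its end.
- **Pools.** Each pair $(i,g)$ of an arm and a label has a list of stored blocks and a visit counter $v$, initially empty and zero. Pools are never erased.

The $t$-th epoch is *plain* if $tH^2>KNL$. It then has a single stage, which runs the window rule. Otherwise the epoch is *full* and runs Algorithm 1.

**Algorithm 1: main policy in a full epoch**

1. **Pilot.** Run the window rule for $9KM$ pulls. Record the most pulled arm and its label.
2. **Screening.** Run the window rule anew for $9KM$ pulls. The arms pulled at least $M$ times are the *candidates*, with labels $g_i$.
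3. **Check.** Play one block of the pilot arm, with its pilot label and forecast $1$.
4. **Tracking.** For each candidate, increment the counter of pool $(i,g_i)$ and set $V_i=\min\{1,g_i+2\rho\}$. Then, for cycles $j=1,2,\dots$:
   - (a) For each candidate and each available $k\ge1$, set $V_i\leftarrow\min\{V_i,\ \bar y+\rho/\sqrt k\}$. Here $\bar y$ is the average reward of the last $k$ blocks of $a_i$ stored in this epoch.
   - (b) Unless the epoch is fresh, set $V_i\leftarrow\min\{V_i,\ \bar y+\rho(\sqrt k+14v)/k\}$ for each candidate whose pool holds $k\ge1$ blocks. Here $\bar y$ is the average reward of the pool and $v$ is its counter.
   - (c) Choose a *leader* $i_j\in\arg\max_iV_i$, and forecast $V_{i_j}$ throughout the cycle.
   - (d) Play three blocks, on arms $i_j,i_{j-1},i_j$, where $i_0:=i_1$. If the third block passes, store it in the pool of the leader.

Replaying the previous leader ensures that some arm is observed on both sides of a break-point. The term $14v$ widens the confidence bound at every visit, so a contaminated pool becomes valid again without being identified or erased.

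### 4.2 Audit Test

Let $\lambda=\sqrt{(1+z)/(KN)}$, where $z$ is the number of earlier surprises. Each arm is *idle* or *open*, and all arms are made idle when a stage begins. At an even round $n$:

1. Each idle arm opens independently with probability $\lambda$, receiving credit $1$.
2. If no arm is open, repeat the arm of round $n-1$.
3. Otherwise, make an *audit pull* of the next open arm in cyclic order. Add $X_{i(n),n}-U_n$ to its credit, and make it idle if the credit is at most $0$.

The auditor *objects* as soon as, for some arm and some $k$, the last $k$ audit pulls of that arm in the current stage satisfy $\sum(X_{i(n),n}-U_n)>\sqrt{Lk}$.

After objecting at round $\sigma$, the auditor only repeats the main policy's arm for the rest of the epoch. Let $G=4M$ in a full epoch and $G=0$ in a plain one. If neither an alarm nor the horizon ends the epoch at or before round $\sigma+G$, it ends there with a surprise. The waiting time prevents a change that the main policy is about to detect from raising the audit rate.

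### 4.3 Regret Analysis for Generic Environments

We first show that unlimited reuse is safe.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ and every environment, AP-MAB satisfies*
$$\overline R_N=O\big(\sqrt{KPN\log N}\big).$$

*Proof.* See Appendix A.2.

This is the rate of AdSwitch [4]. It needs neither of the two assumptions of [1], nor their cap on reused samples. For fixed $K$, it has the order of [1, Theorem 4] whenever $B_N\le N^{1-\Omega(1)}$. For larger $B_N$, it has $\log N$ in place of $\log(N/B_N)$.

### 4.4 Regret Analysis for Recurring Concepts

The same algorithm does much better when concepts recur.

**Theorem 2.** *For every $\varepsilon\in(0,1]$ and every environment, AP-MAB satisfies*
$$\overline R_N=O\left(\min\Big\{\sqrt{CN\log N},\ \sum_\kappa\frac{\log N}{\Delta_\kappa}\Big\}+\sqrt{K(S+1)N\log N}+P\Big(\frac{K\log^2N}{\varepsilon}+\frac{\log N}{\varepsilon^2}\Big)\right).$$

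*Proof.* See Appendix A.3.

The first term is the cost of learning, in which each concept appears once however often it recurs. The second pays for the audits and the irregular phases. The third pays for noticing each change and recognizing the current concepts. It is the only term containing $P$, and it is polylogarithmic in $N$ and independent of the gaps.

As an example, let two arms alternate between the means $(\frac14+\gamma,\frac14)$ and $(\frac12,\frac12+\gamma)$ over $\sqrt N$ equal phases, with $0<\gamma\le\varepsilon=\frac18$. For large $N$ we have $S=0$ and $C\le4$, so the regret is $O(\sqrt N\log^2N)$ uniformly in $\gamma$. The best arm switches at every break-point, so bounds based on the number of changes or switches are of order at least $N^{3/4}$. So are bounds that pay $1/\gamma$ in every phase, when $\gamma=N^{-1/4}$.

## 5 Lower Bounds

Each term of the gap-free guarantee is needed.

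**Theorem 3.** *Let $\varepsilon\le1/16$, $0\le S\le P$, $4K\le C\le K\min\{P,1/(4\varepsilon)\}$ and $N\ge160KMP$. For every policy, there is a Bernoulli environment with at most $P$ phases, $S$ irregular phases and $C$ concepts on which*
$$\overline R_N=\Omega\left(\min\Big\{\sqrt{KPN},\ \sqrt{(C+K(S+1))N}+P\Big(\frac K\varepsilon+\frac1{\varepsilon^2}\Big)\Big\}\right).$$

Up to constants, the condition on $N$ says that $P$ regular phases fit in the horizon, and the upper limit on $C$ is its largest possible value. Theorems 1–3 thus determine the minimax regret in this range up to logarithmic factors.

Call a policy *forgetful* if it is told the break-points, but its play in a phase does not depend on the rewards of earlier phases.

**Theorem 4.** *Let $\varepsilon\le1/16$ and $N\ge160KMP$. Every forgetful policy has regret $\Omega(\sqrt{KPN})$ on some Bernoulli environment with $P$ phases, $S=0$ and $C\le2K$.*

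Both theorems are proved in Appendix B. We also show there that the regret can be $\Omega(\sqrt{KPN})$, with at most four means per arm, if either (R2) or (R3) is dropped.

## 6 Conclusion and Future Works

Reusing history data changes the order of the regret in abruptly changing bandits. The cost of learning is paid once per concept, and each regular phase adds a cost that is only polylogarithmic in the horizon. AP-MAB achieves this while keeping the worst-case rate, and its guarantee is optimal up to logarithms.

Our results are theoretical, and the constants have not been optimized. It remains open to remove the logarithmic gaps, to compete with the best $\varepsilon$ in hindsight, and to handle concepts that recur only approximately.

## Appendix A: Proofs of the Upper Bounds

### A.1 Preliminaries

Define the *deficit* $\delta_n$ and, for odd $n$, the *excess* $\xi_n$ by
$$\delta_n=(\mu_n^*-U_n)^+,\qquad \xi_n=\big(\min\{U_n,\mu_n^*\}-\mu_{i(n),n}\big)^+.$$
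Let $D=\sum_n\delta_n$. Let $Z$ be the number of surprises and $F$ the number of full epochs. A *piece* is a nonempty intersection of a stage and a phase. It is *exposed* if $\delta_n\ge\rho$ throughout it.

Each arm has four kinds of *streams* of pulls: its main pulls, its audit pulls, its main pulls in third blocks of cycles, and its main pulls in third blocks with a given label. Third blocks count here whether or not they are eventually stored. Membership in a stream is therefore decided before the reward is seen.

Let $\mathcal G$ be the event that, for every $k$, any $k$ consecutive pulls of any stream satisfy
$$\Big|\sum\big(X_{i(n),n}-\mu_{i(n),n}\big)\Big|\le\sqrt{Lk}.$$
Such a window is specified by its kind, its first round and $k$. The Azuma–Hoeffding inequality gives $\mathbb P(\mathcal G^c)\le8N^2e^{-2L}\le N^{-3}$. Hence $\mathcal G^c$ contributes $O(1)$ to each expectation below. On $\mathcal G$, an objection requires a positive deficit at some round of the current stage.

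**Lemma 1.** *On $\mathcal G$:*

1. *A stage using the window rule has no deficit while it stays in the phase where it began. If a complete pilot or screening lies in one phase, every optimal arm is pulled at least $M$ times, and every arm pulled at least $M$ times is a contender with mean within $2\rho$ of its label.*
2. *A complete block passes if its arm has a constant mean within $2\rho$ of the label. If a block passes, the average of the means over its pulls is within $4\rho$ of the label.*
3. *The forecast is nonincreasing within a stage, and falls by at most $5\rho$ during tracking.*
4. *At most two epochs start in any phase. Hence there are at most $2P$ epochs and $12P$ pieces.*

*Proof.* (1) Within a phase, a window of length $k$ gives a value between $\mu_i+\sqrt{L/k}$ and $\mu_i+3\sqrt{L/k}$. This proves the first claim. An optimal arm with fewer than $M$ pulls has $u_i>\mu^*+\sqrt{L/M}$, while any arm with $9M$ pulls has $u_i\le\mu^*+\sqrt{L/M}$. So no arm exceeds $9M$ pulls until every optimal arm has $M$, and $9KM$ pulls suffice. At the $M$-th pull of $a_i$,
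$$\mu^*\le u_i\le\mu_i+3\sqrt{L/(M-1)}\le\mu_i+\varepsilon.$$
Noise and rounding each move the label by at most $\rho$.

(2) The average noise of a block is at most $\sqrt{L/M}\le\rho$ in absolute value.

(3) The values $u_i$ and $V_i$ never increase. Blocks stored under label $g_i$ have average at least $g_i-3\rho$, so $V_i$ stays in $[g_i-3\rho,g_i+2\rho]$.

(4) By (1) and (2), an epoch raises no alarm while it stays in its initial phase. If it is fresh, it has no deficit there either. Indeed, in tracking an optimal arm is a candidate, and both its initial value $V_i$ and the bounds of step (a) are at least its mean. So if a second epoch starts in a phase, the first ended in a surprise. The second is then fresh, and no third starts in that phase. ∎

### A.2 Proof of Theorem 1

For a piece $I$, let $\psi(I)=0$ if it has no deficit, $\psi(I)=\min\{\sqrt{KL|I|},KL/\rho\}$ if it is exposed, and $\psi(I)=\sqrt{KL|I|}$ otherwise.

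**Lemma 2.**
$$\overline R_N\le\mathbb E\Big[D+2\sum_{n\text{ odd}}\xi_n+2\sqrt{KN(1+Z)}\Big]+P,\tag{1}$$
$$\mathbb E D=O\Big(\mathbb E\Big[\sqrt{KNZ}+\sum_I\psi(I)+MF\Big]+P\Big).\tag{2}$$

*Proof.* An odd round has regret at most $\delta_n+\xi_n$. A repeated pull has regret at most $\delta_n+\xi_{n-1}$, unless $n$ is a break-point. An audit pull has regret at most $\delta_n+U_n-\mu_{i(n),n}$.

In expectation, we may replace the means of the audit pulls by their rewards. A credit starts at $1$ and stays above $-1$, so the sum of $U_n-X_{i(n),n}$ over audit pulls is at most twice the number of openings. The expected number of openings is at most $\mathbb E\sqrt{KN(1+Z)}$. This proves (1).

For (2) it suffices to treat even rounds, since $D\le2\sum_{n\text{ even}}\delta_n+P$. Fix an epoch. Condition on the past and on the rewards of all arms at all subsequent odd rounds. This fixes the course that the main policy would follow in the absence of a surprise: its stages, its forecasts and its last round $\tau$, which is an alarm or $N$. The even-round rewards and the auditor's coins keep their distribution.

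Let $\sigma$ be the round of the objection, or $\infty$ if there is none. Discard the rounds of the epoch with $n>\sigma$ or $n\ge\tau-G$. There are at most $2G+1$ of them, which gives $O(MF+P)$ in total.

Consider a remaining even round $n$ with $\delta_n>0$. Let $a^*$ be a fixed optimal arm of its phase. Let $J_n$ be the set of even rounds $m$ with $n\le m<\tau-G$ that lie in the same phase and planned stage as $n$. By Lemma 1(3), $\mu_m^*-U_m\ge\delta_n$ on $J_n$. Put
$$k_n=\lfloor4L/\delta_n^2\rfloor+1\le5L/\delta_n^2.$$
The cyclic order serves an arm at least once in any $K$ successive even rounds in which it is open. Also $k_n\delta_n-\sqrt{Lk_n}>\sqrt{Lk_n}$. Therefore:

$(*)$ On $\mathcal G$, if $a^*$ is open in $Kk_n$ rounds of $J_n$, the auditor objects no later than the last of them.

Say that $n$ is of type A if $|J_n|<Kk_n$. Otherwise it is of type B if $a^*$ is already open when the round begins, and of type C if $a^*$ is idle.

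*Types A and B.* Let $n$ be the $r$-th last round of its type in its piece $I$. Then $r\le Kk_n$, by definition for type A and by $(*)$ for type B. Hence $\delta_n\le\sqrt{5KL/r}$. We have $r\le|I|$, and also $r\le5KL/\rho^2$ if $I$ is exposed. Summing over $r$ gives $O(\psi(I))$.

*Type C.* Under our conditioning, this type is determined before round $n$ is played. Let $A_n$ be the event that $n$ is of type C, that $a^*$ opens at $n$, and that its credit stays positive at all audit pulls of this epoch in $J_n$. By Hoeffding's lemma, each such pull, at a round $m$, satisfies
$$\mathbb E\,e^{-8\delta_n(X_{i(m),m}-U_m)}\le e^{-8\delta_n^2+8\delta_n^2}=1.$$
So $\exp(-8\delta_n\cdot\text{credit})$ is a nonnegative supermartingale. By the maximal inequality, the credit becomes nonpositive with probability at most $e^{-8\delta_n}$. At a round of type C, the conditional probability of $A_n$ is thus at least $\lambda(1-e^{-8\delta_n})\ge\lambda\delta_n/2$.

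On $A_n\cap\mathcal G$, statement $(*)$ gives $\sigma\in J_n$. Then $\sigma+G<\tau$, and the epoch ends in a surprise. Moreover, $a^*$ stays open from $n$ to $\sigma$, so no later round of the epoch is of type C. Thus, on $\mathcal G$, at most one $A_n$ occurs in the epoch, and only if it ends in a surprise. Summing over epochs, the expected deficit of type C is at most
$$\mathbb E\sum_{z=1}^Z2\sqrt{KN/z}+O(1)\le4\,\mathbb E\sqrt{KNZ}+O(1).\qquad∎$$

We now bound the excess. Assign the first and third blocks of cycle $j$ to cycle $j$, and its second block to cycle $\max\{1,j-1\}$. Each cycle receives at most four blocks. All of them are played on its leader, with forecasts no larger than its own.

Cycle $j$ is *interior* to a piece if cycles $j$, $j+1$ and $j+2$ all start in that piece. The blocks assigned to it then lie in the piece and pass. Let $\Xi(I)$ be the total excess of $I$ if $I$ uses the window rule, and the excess assigned to its interior cycles if $I$ is a tracking piece. For a piece of a check stage, set $\Xi(I)=0$.

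**Lemma 3.** *On $\mathcal G$,*
$$\sum_{n\text{ odd}}\xi_n\le\sum_I\Xi(I)+D+O\big(MF+\min\{PL/\varepsilon,\sqrt{PNL}\}\big).$$
*Every piece has $\Xi(I)=O(\sqrt{KL|I|})$. An exposed tracking piece has $\Xi(I)\le6\sum_{n\in I}\delta_n$.*

*Proof.* Check blocks and failed or unfinished blocks contribute at most $2MF$.

In a passed tracking block of $a_i$, the forecast is at most $g_i+2\rho$. By Lemma 1(2), the excess of the block is at most
$$\sum(U_n-\mu_{i,n})+\sum(\mu_{i,n}-U_n)^+\le6\rho M+\sum\delta_n,$$
where the sums run over its main pulls. At most two non-interior cycles start in each piece, so such cycles receive $O(\min\{P,N/M\})$ blocks in all. Since $M\rho^2\le2L$, the first claim follows.

Under the window rule, the $(k+1)$-th pull of an arm in $I$ has excess at most $3\sqrt{L/k}$ for $k\ge1$. First pulls contribute at most $\min\{K,|I|\}$. By Cauchy–Schwarz, $\Xi(I)\le7\sqrt{KL|I|}$.

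In tracking, each pull assigned to an interior cycle has excess at most $6\rho$. This proves the claim on exposed pieces. If the leader has already led $k\ge1$ interior cycles of $I$, step (a) improves this bound to $2\rho/\sqrt k$. If $a_i$ leads $k_i$ interior cycles of $I$, then $\sum_ik_i\le|I|/M$, and
$$\Xi(I)=O\Big(M\rho\sum_i\sqrt{k_i}\Big)=O\big(\sqrt{KL|I|}\big).\qquad∎$$

*Proof of Theorem 1.* On $\mathcal G$, Lemma 1(4) gives $Z\le2P$ and $\sum_I\sqrt{KL|I|}\le\sqrt{12KPNL}$. Also $F\le\min\{2P,KNL/H^2\}$, so $MF=O(HF)=O(\sqrt{KPNL})$. Substitute these bounds into Lemmas 2 and 3. ∎

### A.3 Proof of Theorem 2

If $2PH^2>KNL$, then $\sqrt{KPNL}\le\sqrt2\,PH$, and Theorem 1 suffices. Assume the opposite. We work on $\mathcal G$, where all epochs are then full.

An interval *straddles* a break-point $b$ if it contains $b-1$ and $b$. A break-point is *sharp* if both adjacent phases are regular. At most $2S$ break-points are not sharp. At a sharp one, every contender of the earlier phase moves by at least $\varepsilon=12\rho$, by (R2) and (R3).

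The *bracket* of cycle $j$ is the pair formed by its first block and the second block of cycle $j+1$. Both are played on $i_j$, and together they span $10M$ rounds. If the epoch runs long enough, every tracking block except the first lies strictly between the two blocks of some bracket. The third block of cycle $j$ lies inside the bracket of cycle $j$.

For a pool $p$, let $s_p$ be the number of blocks ever stored in it that straddle a non-sharp break-point. Then $\sum_ps_p\le2S$.

**Lemma 4.** *Let $(i,\mu)$ be a concept, and let $p=(i,g)$ with $|g-\mu|\le2\rho$. Whenever step (b) consults $p$ with $k\ge1$ blocks and counter $v>s_p$,*
$$|\bar y-\mu|\le\rho(\sqrt k+14v)/k.$$

*Proof.* By (R3), any mean of $a_i$ within $4\rho$ of $g$ equals $\mu$. By Lemma 1(2), a stored block that lies in one phase therefore has mean $\mu$.

Next take a stored block that straddles a sharp break-point and is not the last block stored in its epoch. Both blocks of its cycle's bracket passed. By (R1), one lies in each of the two adjacent phases. So $a_i$ has mean $\mu$ in both phases, and hence throughout the stored block.

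At most $v+s_p\le2v$ stored blocks remain, and each has average mean within $6\rho$ of $\mu$. The bias of $\bar y$ is thus at most $12\rho v/k$.

The stream of third blocks of $a_i$ with label $g$ consists so far of the $k$ stored blocks and at most $v$ failed or unfinished ones. Its total noise is at most $\sqrt{L(k+v)M}\le M\rho(\sqrt k+v)$ in absolute value. Each unstored block has noise at most $M\rho$. The noise in $\bar y$ is therefore at most $\rho(\sqrt k+2v)/k$. ∎

Call an epoch *spoiled* if it meets an irregular phase, or if it increments the counter of some pool $p$ to a value $v\le s_p$. Each phase meets at most three epochs, so at most $3S+2S=5S$ epochs are spoiled.

An unspoiled epoch is *clean* if its pilot and screening, as far as they are played, lie together in one phase, called its *home*. Otherwise it is *late*.

**Lemma 5.** *A clean epoch has no deficit in its home, lasts at most $4M$ rounds beyond it, and does not end in a surprise. At most $5S$ epochs are late. Hence $Z\le10S$, and all but at most $20S$ epochs are clean and not fresh.*

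*Proof.* We omit the case in which the horizon cuts an epoch short, since that epoch has no surprise and no successor.

Consider an unspoiled epoch with a complete screening inside a phase $\mathcal F_\phi$, and let $b$ be the first round after that phase. By Lemma 1(1), an optimal arm is a candidate, and all candidates are contenders with means within $2\rho$ of their labels. By $\mathcal G$ and Lemma 4, every $V_i$ computed during $\mathcal F_\phi$ is at least $\mu_{i,\phi}$. So from the start of the screening until round $b-1$ there is no deficit and no objection, and all tracking blocks completed in that time pass.

After $b$, every candidate has mean at least $10\rho$ from its label. The first tracking block that starts at or after $b$ therefore fails if it is completed, and it finishes by round $b+4M-1$. This is earlier than any objection made at or after $b$ can end the epoch. Thus:

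$(**)$ Unless the auditor objects during the pilot or the check fails, such an epoch ends with an alarm in the first $4M$ rounds of the next phase.

In a clean epoch, Lemma 1(1) rules out an objection during the pilot or screening. The check can fail only if it extends beyond the home. This proves the first sentence of the lemma, and shows that a clean epoch ends in the first $4M$ rounds of a phase.

We claim that a late epoch ends in the first $37KM$ rounds of a phase. By (R1), its pilot and screening together straddle exactly one break-point $b'$. If the epoch ends by the end of its check, its length is at most $36KM+2M\le37KM$, and the claim holds.

Otherwise its check passed, and there was no objection during the pilot. The pilot cannot lie entirely before $b'$, because the pilot arm would then be a contender that moves at $b'$, and the check would fail. So the screening lies in the phase that starts at $b'$, and $(**)$ proves the claim.

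Finally, a late epoch starts in the last $36KM$ rounds of a phase of length at least $80KM$. Its predecessor thus ends after the first $37KM$ rounds of that phase, and so is neither clean nor late. Each late epoch therefore follows a spoiled one. Only spoiled or late epochs end in a surprise, and each fresh epoch follows a surprise. ∎

Call a piece *short* if it has at most $18KM$ rounds. All pieces outside tracking are short. Call a piece *trusted* if it is the tracking piece of a clean, non-fresh epoch in its home.

**Lemma 6.** *At most $42S$ pieces are neither short, trusted nor exposed.*

*Proof.* By Lemma 5, a piece that is neither short nor trusted is a tracking piece in one of at most $20S$ epochs. Set aside the last two pieces of each of these epochs, and the pieces that end just before a non-sharp break-point. This removes at most $42S$ pieces.

Let $I\subseteq\mathcal F_\phi$ be a remaining piece. It ends just before a sharp break-point $b$, and its epoch continues beyond the next phase. Since $I$ is not short, the block containing round $b$ lies inside the bracket of some cycle $j$. The first block of this bracket lies in $I$, the second lies in the next phase, and both pass.

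By Lemma 1(2), the mean of the leader $i_j$ moves by at most $8\rho<\varepsilon$ at $b$. The leader is therefore not a contender in $\mathcal F_\phi$, and the forecast of cycle $j$ is at most
$$g_{i_j}+2\rho\le\mu_{i_j,\phi}+6\rho<\mu_\phi^*-6\rho.$$
By Lemma 1(3), $I$ is exposed. ∎

**Lemma 7.** *With $Q=\min\{\sqrt{CNL},\sum_\kappa L/\Delta_\kappa\}$,*
$$\sum_{I\text{ trusted}}\Xi(I)=O(Q+PKL^2/\varepsilon).$$

*Proof.* Let $k_p$ and $v_p$ be the final size and counter of pool $p$. Then $\sum_pk_p\le N/M$ and $\sum_pv_p\le2KP$.

Take an interior cycle of a trusted piece. Its leader defines a concept $\kappa=(i,\mu)$ and uses a pool $p=(i,g)$ with $|g-\mu|\le2\rho$. Each concept corresponds to at most five such pools, and by (R3) each pool to at most one concept. There is no deficit, so each of the at most $4M$ assigned pulls has excess equal to the current gap $\Delta$ of the leader.

Let $k$ be the size of $p$ when the cycle starts. The cycle stores a block, so each pair $(p,k)$ arises at most once. If $k=0$, use $\Delta\le\varepsilon$. These cycles contribute $O(M\rho\sum_pv_p)$ in total.

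If $k\ge1$, the forecast is at least $\mu^*$, so step (b) and Lemma 4 give $\Delta\le2\rho/\sqrt k+28\rho v_p/k$. Bound this sum by twice its larger term. Since $\Delta=0$ or $\Delta\ge\Delta_\kappa$, we obtain
$$\Delta\le\frac{4\rho}{\sqrt k}\,\mathbf 1\Big\{\sqrt k\le\frac{4\rho}{\Delta_\kappa}\Big\}+\frac{56\rho v_p}{k}.$$
Summing over $k$, pool $p$ contributes
$$O\Big(M\rho\min\Big\{\sqrt{k_p},\frac{\rho}{\Delta_\kappa}\Big\}+M\rho\,v_p\log N\Big).$$
Sum over the at most $5C$ pools, using Cauchy–Schwarz and $M\rho^2\le2L$. ∎

*Proof of Theorem 2.* We bound $\psi$ and $\Xi$ for each class of pieces.

- Short pieces have $\psi(I)+\Xi(I)=O(K\sqrt{LM})=O(KL/\varepsilon)$, and there are at most $12P$ of them.
- Trusted pieces have $\psi(I)=0$, and Lemma 7 bounds their excess.
- Exposed pieces that are not short have $\psi(I)\le KL/\rho$, and their values $\Xi(I)$ sum to at most $6D$.
- The other pieces contribute $O(\sqrt{KSNL})$, by Lemma 6 and Cauchy–Schwarz.

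Moreover, $Z\le10S$ and $MF=O(PH)$. Inequality (2) gives
$$\mathbb ED=O\big(\sqrt{KSNL}+PH\big).$$
Lemma 3 and inequality (1) then give $\overline R_N=O\big(Q+\sqrt{K(S+1)NL}+PH\big)$. ∎

## Appendix B: Proofs of the Lower Bounds

All means below lie in $[\frac14,\frac34]$, where the Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le6(p-q)^2$. We draw the environment at random and bound the average regret. The first lemma is the standard argument of [18].

**Lemma 8.** *Suppose that for $\ell\le K/(48\gamma^2)$ rounds one arm has mean $\theta+\gamma$ and the others have mean $\theta$. Suppose also that the better arm is uniformly random and independent of the information with which the learner starts these rounds. Then the expected regret over these rounds is at least $\gamma\ell/4$.*

*Proof.* Let $T_j$ count the pulls of $a_j$. Write $\mathbb E_j$ when $a_j$ is the better arm, and $\mathbb E_0$ when all means equal $\theta$. The chain rule and Pinsker's inequality give $\mathbb E_jT_j\le\mathbb E_0T_j+\ell\sqrt{3\gamma^2\mathbb E_0T_j}$. The average over $j$ is at most $\ell/K+\ell\sqrt{3\gamma^2\ell/K}\le3\ell/4$. ∎

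*Proof of Theorem 3.* We use four constructions. Leftover rounds are always added to the last phase. In the first three, the better arm is drawn independently in each phase.

**(i) Irregular phases.** For $S\ge1$, take $S$ phases of length $\ell=\lfloor N/S\rfloor$, with $\gamma=\sqrt{K/(48\ell)}\le\varepsilon$. Let $\theta$ alternate between $\frac14$ and $\frac14+2\varepsilon$. There are at most $4K$ concepts, and Lemma 8 gives regret $\Omega(\sqrt{KSN})$.

**(ii) Learning the concepts.** Take $m=\lfloor C/K\rfloor$ phases of length $\ell=\lfloor N/m\rfloor$, with $\gamma=\sqrt{K/(48\ell)}\le\varepsilon$ and $\theta_\phi=\frac14+2\varepsilon(\phi-1)$. All phases are regular, and there are at most $Km\le C$ concepts. The regret is $\Omega(\sqrt{CN})$, which also covers the term $\sqrt{KN}$.

**(iii) Recognizing the concepts.** Take $P$ phases of length $\lfloor N/P\rfloor$, with $\gamma=\varepsilon$ and $\theta$ alternating as in (i). All phases are regular, and there are at most $4K$ concepts. Lemma 8, applied to the first $\lfloor K/(48\varepsilon^2)\rfloor$ rounds of each phase, gives $\Omega(PK/\varepsilon)$.

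**(iv) Noticing the changes.** In state $0$, arm $a_1$ has mean $\frac12$ and the others have mean $\frac14$. In state $j\in\{2,\dots,K\}$, arm $a_j$ has mean $\frac34$, arm $a_1$ has mean $\frac12+\varepsilon$, and the others have mean $\frac14+\varepsilon$.

Use $\lfloor P/2\rfloor$ periods, each made of three parts of length $\ell=\lfloor N/(3\lfloor P/2\rfloor)\rfloor\ge80KM$. Put
$$h=\Big\lfloor\tfrac1{20}\min\{\varepsilon^{-2},\sqrt{K\ell}\}\Big\rfloor\ge1,$$
and place $\lfloor\ell/h\rfloor\ge\ell/(2h)$ disjoint windows of length $h$ in the middle part.

Each period starts in state $0$ and switches once, to a uniformly random state $j$. With probability $\frac12$ the switch occurs at the start of the last part, which we call the null case. Otherwise it occurs at the start of a uniformly random window $w$. Periods are independent. All phases are regular, and there are at most $K$ concepts.

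Fix a period and condition on the earlier history. Suppose first that, in the null case, the expected number of pulls of $a_2,\dots,a_K$ in the middle part is at least $h$. Then the regret in that case is at least $h/4$.

Otherwise, let $T_{w,j}$ count the pulls of $a_j$ in $w$. The average over $(w,j)$ of its null expectation $\mathbb E_0T_{w,j}$ is at most $4h^2/(K\ell)\le0.01$. Up to the end of $w$, the divergence from the null case to the case $(w,j)$ is at most $6h\varepsilon^2+\frac32\mathbb E_0T_{w,j}$, whose average is at most $0.315$. By the inequalities of Pinsker and Jensen, the average probability that $a_j$ is pulled during $w$ in case $(w,j)$ is at most
$$0.01+\sqrt{0.315/2}<\tfrac12.$$
When $a_j$ is not pulled during $w$, the regret is at least $h/8$.

In both situations the period contributes at least $h/32$ in expectation. The total is $\Omega(\min\{P/\varepsilon^2,\sqrt{KPN}\})$.

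The largest of the four bounds is at least a quarter of their sum, which proves the theorem. ∎

*Proof of Theorem 4.* Use construction (i) with $P$ phases, but draw one better arm for all odd phases and one for all even phases. Each arm takes at most two means, at least $\varepsilon$ apart, so $S=0$ and $C\le2K$. A forgetful policy starts every phase with no information on the better arm. Lemma 8 therefore applies to each phase, and the total regret is $\Omega(\sqrt{KPN})$. ∎

Finally, neither (R2) nor (R3) can be dropped from Definition 1. Construction (i) with $P$ phases satisfies (R1) and (R2) in every phase. Construction (iv), with the shifts by $\varepsilon$ removed and $h=\lfloor\sqrt{K\ell}/20\rfloor$, satisfies (R1) and (R3) in every phase. Both have at most four means per arm, and both force regret $\Omega(\sqrt{KPN})$.
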